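# When Does Delay Tolerance Beat Waiting? The Wall-Clock Speed of DAve-RPG

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous proximal-gradient method `DAve-RPG` converges under arbitrary delays and never leaves a machine idle. We ask whether it is actually faster than waiting for the slowest machine. For independent machines with equal shares of the data, we determine its worst-case rate per unit of time up to universal constants, with no assumption on the tails of the job durations beyond a finite mean. For Pareto durations of index $\alpha$ and ill-conditioned problems, the method beats its synchronous counterpart on many machines when $\alpha>(1+\sqrt5)/2$. Below this threshold it is polynomially slower. Idle time repairs the loss: for every law of the durations, a fixed minimal time between exchanges is optimal among all non-anticipating schedules, up to a universal constant.

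## 1. Introduction

**Distributed learning set-up.** A master and $M\geqslant2$ machines solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^M\pi_if_i(x)+r(x),\tag{1}$$

where machine $i$ holds the smooth loss $f_i$ and a proportion $\pi_i$ of the data. In the `DAve-RPG` algorithm of Mishchenko, Iutzeler, Malick & Amini (2018), the master stores the average of the last parameters received. With stepsize $\gamma$ and $\mu$-strongly convex losses, their error bound contracts by $1-\gamma\mu$ per *epoch*, a period in which every machine reports twice.

The synchronous method achieves the same contraction in one round, which consists of one job per machine. Since an epoch also contains a complete job of every machine, the epoch bound cannot show that asynchrony saves time. Being only an upper bound on the error, it cannot show a loss either. We determine which of the two occurs.

**Contributions.** We replace epochs by an *instantaneous rate* $\lambda(t)$, the root of a scalar equation in the lengths of the jobs running at time $t$.

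- On every schedule without idle time, $\lambda$ bounds the worst-case error from both sides (Theorem 1).
- For independent stationary machines, the logarithm of the error decreases at speed $\mathbb E\lambda$, up to universal constants (Theorem 2).
- For i.i.d. durations, we find the best speed over all non-anticipating schedules and a local rule attaining it, again up to universal constants (Theorem 3).

For example, take Pareto durations of index $3/2$ and $\gamma\mu\leqslant1/M$. The progress of one proximal-gradient step then takes a time of order $M^{2/3}$ synchronously, $M$ with `DAve-RPG`, and $M^{1/3}$ with optimal idling.

**Outline of the paper.** Section 2 discusses earlier work. Section 3 defines the instantaneous rate, and Section 4 gives the three theorems. Section 5 compares the methods under heavy tails. Three proofs are deferred to the supplementary material.

## 2. Related work

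**Delay-tolerant algorithms.** The closest results are the epoch bounds of Mishchenko et al. (2018) and their extension in Mishchenko, Iutzeler & Malick (2020). We use their one-step contraction, but keep the weighted averages that their proofs bound by maxima. Wu et al. (2023) obtain distribution-dependent rates for a related coordinate method, assuming i.i.d. delays. In our setting the delays are generated by the jobs, so a single long job affects many consecutive iterations.

**Wall-clock comparisons.** Hannah & Yin (2017) show that asynchrony gains a factor $\log M$ in throughput under exponential communication times. They bound the iteration complexity of ARock separately, under conditions on the delays. Dutta et al. (2018) compare runtimes of SGD variants under random durations. For stochastic nonconvex problems, Tyurin & Richtárik (2023) find optimal time complexities under fixed durations, and Begunov & Tyurin (2026) show that synchronous methods are nearly optimal in many sub-exponential regimes. Maranjyan et al. (2024) handle heavy tails by aborting jobs. To our knowledge, no matching bounds on the wall-clock speed of `DAve-RPG` were known.

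**Waiting rules and tools.** Yates (2015) and Sun et al. (2017) showed that waiting can reduce the age of the information sent by a single source. The threshold rule in Theorem 3 comes from that literature. What is new is the value of the threshold, which is finite even under infinite variance, and its optimality for the optimization error against coordinated policies. Discarding bad times by Markov's inequality is an idea used by Cohen et al. (2021). We also use dyadic chaining and a covering argument in the style of Pliss (1972).

## 3. `DAve-RPG` in wall-clock time

### 3.1. Algorithm and schedules

The master holds $\overline x(t)=\sum_i\pi_ix_i(t)$ and outputs $\hat x(t)=\operatorname{prox}_{\gamma r}(\overline x(t))$. A *job* of machine $i$ reads the master at a time $s$. Starting from $x=x_i(s)$, it repeats

$$z\leftarrow\operatorname{prox}_{\gamma r}\Big(\pi_ix+\sum_{j\ne i}\pi_jx_j(s)\Big),\qquad x\leftarrow z-\gamma\nabla f_i(z)$$

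any number $p\geqslant1$ of times. It delivers the result at a time $t>s$, which sets $x_i(t)=x$. We identify the job with the interval $(s,t]$.

In a *schedule*, each machine runs one job at a time, and finitely many jobs start in bounded time. At a given instant, deliveries precede reads. The original algorithm uses a *restless* schedule, in which the jobs of each machine partition $(0,\infty)$. The synchronous method is the schedule with $p=1$ in which all machines read when the last one has delivered.

We write

$$\rho=\gamma\mu,\qquad \eta=-\log(1-\rho),\qquad \varphi(z)=e^z-1,\qquad \sigma=\varphi(\eta)=\frac{\rho}{1-\rho}.$$

We often use that $\varphi(Kz)\geqslant K\varphi(z)$ for $K\geqslant1$ and $z\geqslant0$.

**Progress.** Let $c_i(t)$ be the reading time of the last job delivered by machine $i$ up to time $t$, with $c_i(t)=-1$ if there is none. Set $\Phi(-1)=-\eta$, and define $\Phi(t)$ recursively for $t\geqslant0$ by $e^{-\Phi(t)}=(1-\rho)\sum_i\pi_ie^{-\Phi(c_i(t))}$. Equivalently,

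$$\sum_i\pi_i\,\varphi\big(\Phi(t)-\Phi(c_i(t))\big)=\sigma.\tag{2}$$

### 3.2. Notion of instantaneous rate

In a restless schedule, let $J_i(t)$ be the job of machine $i$ containing $t$, and let $\ell_i(t)$ be its full length. We define $\lambda(t)>0$ by the Euler–Lotka type equation

$$\sum_i\pi_i\,\varphi\big(\lambda(t)\,\ell_i(t)\big)=\sigma.\tag{3}$$

Rank jobs by length, breaking ties by machine index. The *reign* $R_J$ of a job $J$ is the set of times at which it is the highest-ranked running job. A job that outranks $J$ is at least as long, so it can meet $J$ only in an initial or final segment. Hence $R_J$ is a possibly empty interval. When it is nonempty, we put $\lambda_J=\sup_{R_J}\lambda$.

## 4. Convergence analysis

The following assumption holds throughout.

**Assumption 1.** *The $f_i$ are $\mu$-strongly convex and $L$-smooth, and $r$ is proper, closed and convex. Moreover $0<\gamma\leqslant2/(\mu+L)$, $0<\rho<1$, and $0<\pi_i\leqslant1/2$.*

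### 4.1. General bounds

Let $x^\star$ solve (1). Put $x_i^\star=x^\star-\gamma\nabla f_i(x^\star)$ and $R=\max_i\|x_i(0)-x_i^\star\|$. The first lemma, proved in Supplement A, identifies $\Phi$ with the worst-case progress.

**Lemma 1.** *On every schedule, $\Phi$ is nondecreasing and $\Phi(0)=0$. For any numbers of repetitions,*

$$\|\hat x(t)-x^\star\|\leqslant Re^{-\Phi(t)}.$$

*For $f_i=\frac\mu2\|\cdot\|^2$, $r=0$ and a common starting point, the error equals $Re^{-\Phi(t)}$ if $p\equiv1$. It is at least $Re^{-3\Phi(t)}$ for any numbers of repetitions.*

On a given schedule, repetitions therefore improve the worst-case exponent by a factor of at most three, and it suffices to study $\Phi$.

**Theorem 1.** *For every restless schedule and every $T>0$,*

$$\frac18\int_0^T\lambda(t)\,dt-\eta\ \leqslant\ \Phi(T)\ \leqslant\ 48\sum_{J:\,R_J\cap(0,T]\neq\emptyset}|J|\,\lambda_J .$$

*Proof.* Write $\pi_J$ for the weight of the machine that runs $J$.

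*Lower bound.* Put $\theta(t)=\frac14\int_0^t\lambda$ and $\theta(-1)=0$. Define

$$G=\Big\{t\geqslant0:\ \sum_i\pi_i\varphi\big(\theta(t)-\theta(c_i(t))\big)\leqslant\sigma\Big\},\qquad \theta_G(t)=\frac14\int_{G\cap[0,t]}\lambda ,$$

with $\theta_G(-1)=0$. Note that $0\in G$.

We show that $\Phi\geqslant\theta_G-\eta$ by induction over the intervals $[t_k,t_{k+1})$ between deliveries, starting from $t_0=0$. The inequality holds at $-1$, and on such an interval every $c_i(t)$ is smaller than $t_k$. So for $t\in G$,

$$e^{-\Phi(t)}\leqslant(1-\rho)\sum_i\pi_ie^{\eta-\theta_G(c_i(t))}\leqslant e^{\eta-\theta_G(t)}(1-\rho)\sum_i\pi_ie^{\theta(t)-\theta(c_i(t))}\leqslant e^{\eta-\theta_G(t)}.$$

The inequality extends to $t\notin G$, because $\Phi$ is nondecreasing and $\theta_G(t)$ is the supremum of $\theta_G$ on $G\cap[0,t]$.

It remains to bound $\theta-\theta_G$. Let $\psi(z)=e^z-1-z$. Let $\theta_J$ be the increment of $\theta$ on $J\cap(0,T]$, and $\theta_{J^-}$ that of the previous job of the same machine, or zero if there is none. In the interior of a job $J$ of machine $i$, the time $c_i(t)$ is the start of that previous job. Markov's inequality and the convexity of $\psi$ give

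$$\sigma\big(\theta(T)-\theta_G(T)\big)\leqslant\sum_i\pi_i\int_0^T\varphi\big(\theta(t)-\theta(c_i(t))\big)\,d\theta(t)\leqslant\sum_J\pi_J\psi(\theta_{J^-}+\theta_J)\leqslant\sum_J\pi_J\psi(2\theta_J).$$

Comparing power series gives $\psi(z/2)\leqslant z\varphi(z)/8$. Jensen's inequality on $J$ for the convex function $z\varphi(z)$ then yields

$$\psi(2\theta_J)\leqslant\frac18\int_{J\cap(0,T]}\lambda(t)\,\varphi\big(|J|\lambda(t)\big)\,dt.$$

Summing and using (3), we get $\theta(T)-\theta_G(T)\leqslant\frac18\int_0^T\lambda$. This proves the lower bound.

*Upper bound.* Let $\nu$ be the measure $d\Phi$ restricted to $(0,T]$. It consists of finitely many atoms and has mass $\Phi(T)$. If $t\leqslant T$ lies in a job $J$ of machine $i$ that starts at $s$, then $\nu((s,t])\leqslant\Phi(t)-\Phi(c_i(t))$. Moreover,

$$\int_J\varphi\big(\nu((s,t])\big)\,\nu(dt)\geqslant\int_0^{\nu(J)}\varphi\geqslant\nu(J)\,\varphi\big(\nu(J)/2\big).$$

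Integrating (2) against $\nu$ therefore gives

$$\int\sum_i\pi_i\,\varphi\big(\nu(J_i(t))/2\big)\,\nu(dt)\leqslant\sigma\Phi(T).$$

The integrand is thus at most $2\sigma$ on a set $H$ of atoms with $\nu(H)\geqslant\Phi(T)/2$. For $t\in H$ we get $\sum_i\pi_i\varphi(\nu(J_i(t))/4)\leqslant\sigma$. Comparing with (3), some job $I_t\ni t$ satisfies $\nu(I_t)\leqslant4\lambda(t)|I_t|$.

Fix a job $J$. The intervals $I_t$ with $t\in H\cap R_J$ meet $J$ and are no longer than $J$, so they lie in an interval of length $3|J|$. A minimal subfamily covering $H\cap R_J$ covers no point more than twice. Hence $\nu(H\cap R_J)\leqslant24|J|\lambda_J$. Since the reigns partition $(0,\infty)$, summing over $J$ concludes the proof. □

When each machine has a constant duration, $\lambda$ is constant and the two bounds match up to a constant factor as $T\to\infty$. For instance, take equal weights, $\rho\leqslant1/2$, one machine of duration $K\geqslant1$ and the others of duration $1$. Then $\lambda$ is of order $\min\{\rho,\log(1+M\rho)/K\}$. The epoch bound gives only $\rho/K$, which can be too small by a factor $M$.

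### 4.2. Sharp speed for independent machines

**Assumption 2.** *The weights are $\pi_i=1/M$ and the schedule is restless. The delivery times are the positive points of $M$ independent stationary simple point processes on $\mathbb R$. These processes are jointly ergodic and have finite positive intensities.*

The machines may have different laws, and successive durations may be correlated. In this subsection, $\ell_i(t)$ and $\lambda(t)$ refer to the stationary processes, and $\ell_i=\ell_i(0)$.

**Theorem 2.** *There is a universal constant $C$ such that, under Assumption 2, almost surely,*

$$\frac18\,\mathbb E\lambda(0)\leqslant\liminf_{T\to\infty}\frac{\Phi(T)}T\leqslant\limsup_{T\to\infty}\frac{\Phi(T)}T\leqslant C\,\mathbb E\lambda(0).$$

The difficulty is that $\lambda$ may peak during a reign. A maximal inequality, proved in Supplement B, controls these peaks. For a set $S$ of machines and $x>0$, let $Z_{S,x}(t)$ be the root $z>0$ of

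$$\varphi(z)+\sum_{j\in S}\varphi\big(z\min\{\ell_j(t)/x,1\}\big)=M\sigma.\tag{4}$$

**Lemma 2.** *Let $B=\bigcap_{j\in S}B_j$, where each $B_j$ is either $\{\ell_j<x\}$ or $\{\ell_j\leqslant x\}$. For a universal constant $C_0$,*

$$\mathbb E\Big[\mathbf 1_B\sup_{0\leqslant t\leqslant x}Z_{S,x}(t)\Big]\leqslant C_0\,\mathbb E\big[\mathbf 1_B\,Z_{S,x}(0)\big].$$

*Proof of Theorem 2.* Altering finitely many jobs changes both bounds of Theorem 1 by $O(1)$ as $T\to\infty$. We may therefore evaluate them on the stationary processes. The lower bound follows from the ergodic theorem.

By the ergodic theorem again, the upper limit is at most $48W$, where $W$ is the expected sum of $|J|\lambda_J$ over the reigns that begin in $(0,1]$. We use two facts.

First, if $J$ reigns at $t$ and its machine is not in $S$, then $|J|\lambda(t)\leqslant Z_{S,|J|}(t)$. Equality holds when $S$ contains all the other machines.

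Second, let $\omega$ denote the processes of the machines other than $j$, and let $\omega_u$ be these processes seen from time $u$. For any $Q\geqslant0$, Campbell's formula (Baccelli & Brémaud, 2003, Ch. 1) and independence give

$$\mathbb E\sum_{J}Q(|J|,\omega_u)=\mathbb E\big[Q(\ell_j,\omega)/\ell_j\big].\tag{5}$$

Here the sum runs over the jobs of $j$ that start at some $u\in(0,1]$. The same formula holds with "end" in place of "start".

Almost surely, no two machines share a point. A reign then begins in one of two ways.

*(a) It begins at the start of its own job.* This job outranks all other running jobs. Apply (5) to its machine $i$. Then apply Lemma 2, conditionally on $\ell_i$, with $S=\{i\}^c$. These reigns contribute at most

$$C_0\sum_i\mathbb E\big[\mathbf 1\{i\text{ ranks first at }0\}\,Z_{\{i\}^c,\ell_i}(0)/\ell_i\big]=C_0\,\mathbb E\lambda(0).$$

*(b) It begins at the end of a higher-ranked job of another machine $j$.* At that instant $j$ ranks first, and the machine $i$ of the new reign ranks second. Apply (5) to $j$. Then apply Lemma 2, conditionally on $(\ell_i,\ell_j)$, with $S=\{i,j\}^c$. These reigns contribute at most

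$$C_0\sum_{i\ne j}\mathbb E\big[\mathbf 1\{j\text{ first and }i\text{ second at }0\}\,Z_{\{i,j\}^c,\ell_i}(0)/\ell_j\big].$$

On this event, let $F(z)$ be the left side of (4) with $x=\ell_i$ and $t=0$. For $z=\ell_j\lambda(0)$, equation (3) gives $M\sigma\leqslant2F(z)\leqslant F(2z)$. Hence $Z_{S,\ell_i}(0)\leqslant2\ell_j\lambda(0)$, and the contribution is at most $2C_0\mathbb E\lambda(0)$.

Altogether, $W\leqslant3C_0\mathbb E\lambda(0)$. □

Theorem 2 also covers independent machines that start together and draw i.i.d. durations with a density and a finite mean. Such a renewal process can be coupled so as to coincide eventually with its stationary version, which is mixing (Lindvall, 1992, Ch. III). The $\ell_i$ are then independent size-biased durations.

### 4.3. Optimal speed with idle times

Now let a policy decide when machines read and deliver. Job number $n$, in order of launch, cannot be aborted and needs at least a time $\tau_n$. The $\tau_n$ are i.i.d. copies of some $\tau>0$ with finite mean.

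The policy is *non-anticipating* if there is a filtration $(\mathcal F_n)$ with the following two properties:

- $\tau_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$;
- the schedule up to and including the $n$-th launch is $\mathcal F_{n-1}$-measurable.

This class contains the restless and synchronous schedules, as well as rules that impose a maximal delay. It also contains *pacing at $h$*, in which a machine delivers at time $\max\{\tau_n,h\}$ after reading and then reads again immediately.

**Theorem 3.** *Let $\pi_i=1/M$ and $\rho\leqslant1/2$. Define $\lambda^\circ>0$ by*

$$\mathbb E\big[\lambda^\circ\tau\,\min\{e^{\lambda^\circ\tau}-1,\ M\sigma\}\big]=\sigma^2.\tag{6}$$

*(i) Every non-anticipating policy satisfies $\limsup\Phi(T)/T\leqslant256\lambda^\circ$ almost surely.*

*(ii) Pacing at $h=4\sigma/\lambda^\circ$ satisfies $\liminf\Phi(T)/T\geqslant\lambda^\circ/512$ almost surely.*

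The proof is in Supplement C. In particular, whatever the law of $\tau$, the paced method is never slower than the synchronous one by more than a universal factor.

## 5. Comparison under heavy tails

Take equal weights, $\rho\leqslant1/2$, and i.i.d. durations with $\mathbb P(\tau>x)=x^{-\alpha}$ for $x\geqslant1$, where $\alpha>1$. In this section, constants depend only on $\alpha$. An estimate of a *speed* $v$ applies to both the lower and the upper limit of $\Phi(T)/T$.

A synchronous round adds $\eta$ to $\Phi$ and has mean length of order $M^{1/\alpha}$. Hence $v_{\rm sync}\asymp\rho M^{-1/\alpha}$.

**Corollary 1.** *Uniformly in $M$ and $\rho$, restless `DAve-RPG` has speed*

$$v\asymp\min\Big\{\frac{\rho}{m_M},\ \frac{\log(1+M\rho)}{M^{1/(\alpha-1)}}\Big\},\qquad m_M=\begin{cases}M^{(2-\alpha)/(\alpha-1)}&\text{if }\alpha<2,\\ \log M&\text{if }\alpha=2,\\ 1&\text{if }\alpha>2.\end{cases}$$

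*Proof.* By Theorem 2, it suffices to estimate $\mathbb E\lambda(0)$. The size-biased lengths satisfy $\mathbb P(\ell_i>x)=x^{-\beta}$ with $\beta=\alpha-1$. Put $b=(2M)^{1/\beta}$, $\Lambda=\log(1+M\sigma)$, and $m=\mathbb E[\ell_1;\ell_1\leqslant b]\asymp m_M$.

*Lower bound.* Let $q=\lfloor\beta\rfloor+1$. For $n\geqslant q$ we have $\mathbb E[\ell_1^n;\ell_1\leqslant b]\lesssim b^n/M$, uniformly in $n$. For $1\leqslant n<q$ we have $z^n\leqslant z+z^q$. Expanding $\varphi$ therefore gives

$$\mathbb E[\varphi(u\ell_1);\ell_1\leqslant b]\lesssim um+\varphi(ub)/M.$$

For $u=c\min\{\sigma/m,\Lambda/b\}$ with $c$ small enough, the left side is at most $\sigma/4$. Since $\mathbb P(\max_i\ell_i>b)\leqslant1/2$, Markov's inequality gives $\mathbb P(\lambda(0)\geqslant u)\geqslant1/4$.

*Upper bound.* Let $\overline\ell$ be the average of the $\ell_i$. By (3), $\lambda(0)\leqslant\Lambda/\max_i\ell_i$ and $\lambda(0)\leqslant\sigma/\overline\ell$. We have

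$$\mathbb E\big[1/\max_i\ell_i\big]\leqslant\int_0^\infty e^{-Mu^\beta}du\lesssim1/b.$$

It remains to check that $\mathbb E[1/\overline\ell]\lesssim1/m$. For $\beta>1$, use $\overline\ell\geqslant1$. For $\beta<1$, use $\overline\ell\geqslant\max_i\ell_i/M$. For $\beta=1$, Chebyshev's inequality for the variables $\ell_i\mathbf 1\{\ell_i\leqslant b\}$ gives $\mathbb P(\overline\ell<m/2)\leqslant8/m^2$, so $\mathbb E[1/\overline\ell]\leqslant2/m+8/m^2$. □

**The threshold.** For $\alpha<2$ and $\rho\leqslant1/M$, the corollary gives

$$\frac{v}{v_{\rm sync}}\asymp M^{\frac{\alpha^2-\alpha-1}{\alpha(\alpha-1)}}.$$

The exponent changes sign at the golden ratio. The upper estimate holds for all $\rho\leqslant1/2$, so below the golden ratio the restless method is polynomially slower at every such $\rho$.

**Scalability.** More generally, let $\rho=M^{-k}$ with $k>0$. Then $v/v_{\rm sync}$ tends to infinity if $\alpha(\alpha-1)\min\{k,1\}>1$, and to zero if this quantity is below $1$. For fixed $\rho$, the ratio tends to zero for *every* $\alpha$. The cause is the inspection paradox. The longest job running at a given time has length of order $M^{1/(\alpha-1)}$, whereas the longest of $M$ fresh jobs has length of order $M^{1/\alpha}$.

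**Trade-off between working and waiting.** If $\rho\leqslant1/M$, then $M\sigma\leqslant2$, so $\min\{\varphi(z),M\sigma\}$ is within a factor two of $\min\{z,M\sigma\}$. Equation (6) then gives $\lambda^\circ\asymp\rho/h_0$, where

$$h_0^2=\mathbb E\big[\tau\min\{\tau,Mh_0\}\big].$$

For $y\geqslant1$, the quantity $\mathbb E[\tau\min\{\tau,y\}]$ is of order $y^{2-\alpha}$, $\log(ey)$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. This gives the last column of Table 1.

| Tail index | Synchronous | Restless | Paced (optimal) |
|---|---|---|---|
| $1<\alpha<2$ | $M^{1/\alpha}$ | $M^{(2-\alpha)/(\alpha-1)}$ | $M^{(2-\alpha)/\alpha}$ |
| $\alpha=2$ | $M^{1/2}$ | $\log M$ | $\sqrt{\log M}$ |
| $\alpha>2$ | $M^{1/\alpha}$ | $1$ | $1$ |

Table 1: Order of the time $\rho/v$ needed for the progress of one proximal-gradient step, when $\rho\leqslant1/M$.

## 6. Conclusion

The wall-clock speed of `DAve-RPG` is governed by the root of equation (3). Running without pause can gain or lose a polynomial factor against synchronization, and a local pacing rule is optimal up to a constant. These results concern long-run worst-case rates in the original stepsize range. Optimality is among schedules of `DAve-RPG`, not among all algorithms. Theorems 2 and 3 are proved for equal weights only.

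## Supplementary material

### A. Proof of Lemma 1

Let $a=1-\rho$. Define scalars $y_i(t)$, initially equal to $1$, and put $\overline y=\sum_i\pi_iy_i$. A job $(s,t]$ of machine $i$ with $p$ repetitions sets $y_i(t)=u_p$, where

$$u_0=y_i(s),\qquad u_q=a\Big(\pi_iu_{q-1}+\sum_{j\neq i}\pi_jy_j(s)\Big).$$

The map $I-\gamma\nabla f_i$ is $a$-Lipschitz, the proximal operator is nonexpansive, and $x^\star=\operatorname{prox}_{\gamma r}(\sum_i\pi_ix_i^\star)$. By induction, $\|x_i(t)-x_i^\star\|\leqslant Ry_i(t)$ and $\|\hat x(t)-x^\star\|\leqslant R\overline y(t)$. Both are equalities in the quadratic example. For $p\equiv1$ we have $\overline y=e^{-\Phi}$.

We claim that every $y_j$ is nonincreasing and satisfies $y_j\geqslant a\overline y$. Assume this holds before a delivery instant $t$. For a job delivered at $t$, we have $u_1=a\overline y(s)\leqslant u_0$. The recursion is monotone, so $(u_q)$ is nonincreasing, and no $y_j$ increases at $t$. It follows that $u_p\geqslant a\overline y(t)$. The inequality persists for the other machines, which proves the claim.

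The claim gives $u_p\geqslant a\big(\pi_iu_p+(1-\pi_i)a\overline y(s)\big)$. Since $\pi_i\leqslant1/2$, we have $\frac{1-\pi_i}{1-a\pi_i}\geqslant\frac1{2-a}\geqslant a$. Therefore

$$a^3\,\overline y(s)\leqslant u_p\leqslant a\,\overline y(s).$$

Let $y_i^{(1)}$ be the values for $p\equiv1$. Induction and Jensen's inequality give $(y_i^{(1)})^3\leqslant y_i\leqslant y_i^{(1)}$, and hence $e^{-3\Phi}\leqslant\overline y\leqslant e^{-\Phi}$. □

### B. Proof of Lemma 2

Rescale time so that $x=1$, and assume $\mathbb P(B)>0$. Unless stated otherwise, expectations are conditional on $B$. The machines remain independent under this conditioning.

Write $Z=Z_{S,1}$ and $u_j(t)=\min\{\ell_j(t),1\}$. Let $F_t(z)$ be the left side of (4), and put $\overline F=\mathbb EF_0$. This function is convex and increasing, and it vanishes at $0$. Define $z_0$ by $\overline F(z_0)=M\sigma$. Markov's inequality gives $\mathbb P(F_0(z_0/2)\leqslant M\sigma)\geqslant1/2$, so

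$$\mathbb EZ(0)\geqslant z_0/4.\tag{7}$$

Before conditioning, $\varphi(zu_j(t))$ and $\varphi(zu_j(0))$ have the same mean. On $B_j^c$ we have $u_j(0)=1\geqslant u_j(t)$. After conditioning, we therefore get

$$\mathbb EF_t(z)\geqslant\overline F(z)\quad\text{for all }t\text{ and all }z\geqslant0.\tag{8}$$

*Monotone counts.* Let $N(t)$ be a sum of independent $\{0,1\}$-valued processes that are all monotone in the same direction, and let $m(t)=\mathbb EN(t)$. Then $\mathbb Ee^{-N(t)}\leqslant e^{-(1-1/e)m(t)}$. On the set $\{t:n\leqslant m(t)<n+1\}$, the supremum of $e^{-N(t)}$ is a monotone limit along a deterministic sequence. Hence

$$\mathbb E\sup_te^{m(t)/2-N(t)}\leqslant\sum_{n\geqslant0}e^{(n+1)/2-(1-1/e)n}<\infty.$$

So the second moment of $\sup_t(m(t)/2-N(t))_+$ is bounded by a universal constant.

*Chaining.* For $k\geqslant0$, let $N_k(t)$ count the $j\in S$ with $2^{-k}\leqslant u_j(t)<2^{1-k}$. Cut $[0,1]$ into $2^k$ equal intervals. A job counted by $N_k$ that meets one of these intervals contains one of its endpoints. On that interval, $N_k$ is thus the sum of two counts of the kind above. The jobs containing the left endpoint give a nonincreasing count, and the remaining jobs give a nondecreasing one.

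Consequently $\xi_k=\sup_{t\in[0,1]}(\mathbb EN_k(t)/2-N_k(t))_+$ satisfies $\mathbb E\xi_k^2\leqslant C_12^k$ for a universal $C_1$. The variable $\Xi=\sum_k2^{-k}\xi_k$ therefore has a universally bounded mean.

For all $t\in[0,1]$ and $z>0$,

$$F_t(z)\geqslant\varphi(z)+\sum_k\varphi(2^{-k}z)\Big(\tfrac12\mathbb EN_k(t)-\xi_k\Big)\geqslant\tfrac12\mathbb EF_t(z/2)-\varphi(z)\Xi\geqslant\tfrac12\overline F(z/2)-\varphi(z)\Xi,$$

where the last step is (8). At $z=Z(t)$ we have $\varphi(z)\leqslant F_t(z)=M\sigma$, so $\overline F(Z(t)/2)\leqslant2(1+\Xi)M\sigma$. By convexity, $Z(t)\leqslant4(1+\Xi)z_0$ for all $t\in[0,1]$. Together with (7), this proves the lemma. □

### C. Proof of Theorem 3

Put $w(z)=\min\{\varphi(z),M\sigma\}$ and $g(z)=zw(z)$. Then $\mathbb Eg(\lambda^\circ\tau)=\sigma^2$, and $g(Kz)\geqslant Kg(z)$ for $K\geqslant1$. Also $\eta\leqslant\sigma\leqslant1$.

*Proof of (ii).* Pacing is a restless schedule with durations $\tau'=\max\{\tau,h\}$. Let $u=\lambda^\circ/32$. By the renewal-reward theorem, the time average of $w(u\ell_i(t))$ tends to

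$$\frac{\mathbb E[\tau'w(u\tau')]}{\mathbb E\tau'}\leqslant\frac{\mathbb E[\tau w(\lambda^\circ\tau)]}{h}+w(uh)\leqslant\frac\sigma4+\varphi(\sigma/8)\leqslant\frac\sigma2.$$

If $\lambda(t)<u$, then $\sum_iw(u\ell_i(t))\geqslant M\sigma$ by (3). Such times therefore have upper density at most $1/2$. Theorem 1 gives a speed of at least $u/16=\lambda^\circ/512$.

*Proof of (i).* Put $\delta=2\eta$ and $\Delta=\delta/(128\lambda^\circ)$. There is nothing to prove on the event that $\Phi$ is bounded. On its complement, let $T_n=\min\{t\geqslant0:\Phi(t)\geqslant n\delta\}$.

*Step 1: progress requires new jobs.* Consider (2) at time $T_{n+1}$. Each machine with $c_i(T_{n+1})<T_n$ contributes more than $\varphi(\delta)/M\geqslant2\sigma/M$. So at least $m=\lceil M/2\rceil$ jobs are launched in $[T_n,T_{n+1})$. Let $\tau_{n,1},\dots,\tau_{n,m}$ be the durations of the first $m$ of them.

Whether a job is selected is determined at its launch. The successive selected durations are therefore i.i.d. copies of $\tau$. On the event that only finitely many jobs are selected, we complete the sequence with independent copies.

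*Step 2: fast progress forbids long jobs.* Call $n\geqslant1$ *fast* if $T_n-T_{n-d}\leqslant d\Delta$ for all $1\leqslant d\leqslant n$. If $n$ is fast, every selected job with $\tau_{n-d,j}>d\Delta$ is still undelivered at $T_n$, so these jobs occupy distinct machines. Such a machine has $c_i(T_n)<T_{n-d+1}$, and hence $\Phi(T_n)-\Phi(c_i(T_n))\geqslant(d-1)\delta$. By (2), for any integer $D$, every fast $n\geqslant D$ satisfies

$$Y_n:=\sum_{d=1}^D\sum_{j=1}^mw\big((d-1)\delta\big)\,\mathbf 1\{\tau_{n-d,j}>d\Delta\}\leqslant M\sigma.\tag{9}$$

*Step 3: the event (9) is unlikely.* For $z\geqslant4\delta$,

$$\sum_{d\geqslant1:\ d\delta<z}w\big((d-1)\delta\big)\geqslant\frac1\delta\int_0^{z-2\delta}w\geqslant\frac{g(z/4)}\delta.$$

For every $z\geqslant0$, the sum is thus at least $(g(z/4)-g(\delta))/\delta$. Take $z=128\lambda^\circ\tau$. We have $\mathbb Eg(z/4)\geqslant32\sigma^2$, $\delta\leqslant2\sigma$, and $g(\delta)\leqslant\delta\sigma(2+\sigma)\leqslant6\sigma^2$. So the limit of $\mathbb EY_n$ as $D\to\infty$ is at least $13M\sigma/2$. Fix $D$ such that $\mathbb EY_n\geqslant4M\sigma$.

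The terms of $Y_n$ are independent and lie in $[0,M\sigma]$. Therefore

$$\mathbb P(Y_n\leqslant M\sigma)\leqslant e\,\mathbb Ee^{-Y_n/(M\sigma)}\leqslant e^{1-4(1-1/e)}<\tfrac14.$$

The sequence $(Y_n)_{n\geqslant D}$ is stationary and finitely dependent. Almost surely, the fast indices thus have upper density at most $1/4$.

*Step 4: covering.* Suppose that $T_N\leqslant N\Delta/2$. Take the largest non-fast $n\leqslant N$ and a $d$ with $T_n-T_{n-d}>d\Delta$. Remove the block $\{n-d+1,\dots,n\}$, and repeat among the indices up to $n-d$. The removed blocks are disjoint, contain all non-fast indices up to $N$, and have total size at most $T_N/\Delta\leqslant N/2$. So at least half of the indices up to $N$ are fast.

By Step 3, this happens for only finitely many $N$. Hence $T_N>N\Delta/2$ for all large $N$. Since $\Phi<(N+1)\delta$ on $[T_N,T_{N+1})$, we conclude that $\limsup\Phi(T)/T\leqslant2\delta/\Delta=256\lambda^\circ$. □
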